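# EQUALIZATION OF RANDOM TWO-BRANCH CHANNELS WITH BOUNDED TRAINING FROM PACKETS OF LENGTH $L^{4/3+\gamma}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much training a two-branch receiver needs when the packet is short and the noise level is fixed. Each branch has $L$ i.i.d. real Gaussian taps, the symbols are i.i.d. BPSK, and $L$ and the noise level are known. For every fixed $\gamma>0$, we give a polynomial-time receiver that identifies the channel up to sign from $N\ge L^{4/3+\gamma}$ samples and no training, with probability tending to one. A number of training symbols that does not grow with $L$ then gives asymptotically the Wiener performance, at any prescribed confidence. For $L^{1+\gamma}\le N\le L^{4/3}$, we show that $L^{3+\gamma}/N^2$ training symbols suffice. Both results rest on a stability theorem: a sequence of semidefinite programs extracts the frequency response from second-order statistics, up to about $L^2/N$ unknown phases. We do not prove that these exponents are optimal.

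***Index Terms***— Semi-Blind Equalization, Blind Multichannel Identification, Sample Complexity, Semidefinite Programming

## 1. INTRODUCTION

A receiver that learns an $L$-tap channel from training alone needs on the order of $L$ known symbols. Semi-blind methods lower this cost by also using the unknown part of the packet [1]. Yılmaz and Erdoğan [2] showed that about $2\log_2L$ training symbols suffice for a two-branch receiver that minimizes the peak of its output. Later articles develop the method [3] and carry it to massive MIMO [4].

The analysis in [2] is noiseless, and it equates the output peak with the $\ell_1$ norm of the combined response. For this to hold for all responses, every sign pattern must occur in the packet up to a global sign, so the packet must be exponentially long. Saving training matters most when the packet is not much longer than the channel. We therefore ask how short a noisy packet can be if the training is to remain negligible.

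Two kinds of earlier results bear on this question. Second-order methods identify coprime branches from exact statistics [5–7], and so does semidefinite lifting [8]. Their noise sensitivity is governed by a Sylvester matrix that is badly conditioned for long channels. The finite-sample guarantees in [9, 10] address this by placing the channel in a known low-dimensional model. Fourth-order methods use the non-Gaussianity of the symbols instead. For unstructured mixtures in dimension $d$, Auddy and Yuan [11] show that about $d^2$ samples suffice, and that low-degree polynomial algorithms need that many.

In this article, we go below the quadratic scale for the two-branch receiver of [2] with a random channel. We know of no earlier guarantee for this model with subquadratic packets and logarithmic training at a fixed noise level. The main step shows that second-order statistics leave only about $m=L^2/N$ phases undetermined. Fourth-order statistics resolve these when $N\gg m^2$, which gives the exponent $4/3$.

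Several ingredients are borrowed. Our constraints combine the cross relation [7] and lifting [8] with bounds on correlated residuals, as in instrumental-variable methods and the Dantzig selector [12]. Their analysis uses the $\bar\partial$ identity from the proof of the corona theorem [13] and a dyadic form of Young integration [14]. The fourth-order stage adapts the super-exponential iteration [15], initialization by side information [16], and Gaussian rounding for tensors [17]. The new part is the multiscale second-order receiver, its stability theorem, and the resulting packet lengths.

Section 2 gives the model, Section 3 the receiver, and Section 4 the theorems and proofs. Section 5 illustrates the results and states their limits.

## 2. COMMUNICATION SETUP

We make the following assumptions.

- A packet has $N$ i.i.d. uniform symbols $s_n\in\{\pm1\}$. A run of $T\le N/2$ consecutive symbols is known to the receiver. In the notation of [2], $(L,N,T)=(L_C,L_D,L_T)$.
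- The two branches receive
$$y_n=\sum_{k=0}^{L-1}h_ks_{n-k}+\sigma v_n\in\mathbb R^2,$$
where the $h_k\sim\mathcal N(0,I_2/L)$, the $v_n\sim\mathcal N(0,I_2)$ and the symbols are all independent.
- The receiver knows $L$ and $\sigma$. The constants $\sigma>0$ and $\gamma\in(0,1/3]$ are fixed, $L\to\infty$, and $L^{1+\gamma}\le N\le L^2$. Longer packets can be truncated.

Put
$$H(\zeta)=\sum_kh_ke^{ik\zeta},\qquad \Lambda=L^{\gamma/100},\qquad \varepsilon=\Lambda\sqrt{L/N}.$$
From the unknown part of the packet, the receiver takes $O(\log L)$ blocks of length at least $N/\log^2L$. They are separated from each other and from the training by gaps of length $\Lambda^2L$. Each estimate below uses a fresh block. Given the channel, the blocks are independent.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the normalized $L^p$ norm on the circle. Constants $C,c>0$ depend only on $\gamma,\sigma$. The symbol $o_*$ denotes a quantity of size $O(L^{-c})$.

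The relation $X\lesssim Y$ means that, for every fixed $\eta>0$, we have $X\le L^\eta Y$ for large $L$. For random quantities, it may fail with probability smaller than every power of $1/L$, conditionally on the channel and the blocks already used. Polynomially many such bounds hold simultaneously.

We use two standard tools.

- *Hypercontractivity* [18]. A polynomial $P$ of bounded degree in independent signs and Gaussians satisfies $(E|P|^p)^{1/p}\le C_p(E|P|^2)^{1/2}$. In particular, $|P|\lesssim(E|P|^2)^{1/2}$.
- *Matrix Bernstein inequality* [19]. For independent centered symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $v=\|\sum EX_i^2\|$,
$$P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2d\,e^{-t^2/(2v+2Rt/3)}.$$

## 3. MULTISCALE SEMI-BLIND EQUALIZATION

### 3.1. Second-order stage

On a block, let $\hat R(\tau)$ be the average of $y_{n+\tau}y_n^T$ for $\tau\ge0$, and let $\hat R(-\tau)=\hat R(\tau)^T$. Then
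$$\hat S(\omega)=\sum_{|\tau|<L}\hat R(\tau)e^{i\tau\omega}-\sigma^2I$$
is an unbiased estimate of $S=HH^*$.

For $u,w\in\mathbb C^2$, put $u\times w=u_1w_2-u_2w_1$. For matrices with two rows, $U\times W$ is the matrix of cross products of their columns. A *candidate* is a $2\times r$ matrix polynomial $W(\zeta)=\sum_{k=0}^{L-1}W_ke^{ik\zeta}$, with $r$ arbitrary.

Dyadic arcs are obtained by repeatedly halving $[0,2\pi)$. Let $\ell_0$, $D$ and $\ell_*$ be the largest dyadic lengths not exceeding
$$\frac1L,\qquad\frac{N}{L^2\Lambda^8},\qquad\frac{D}{\Lambda^4},$$
respectively. There are $m\le C\Lambda^{12}L^2/N$ arcs of length $\ell_*$.

Compute $\hat S_0$ from the first block and put $p=\operatorname{tr}\hat S_0+3\varepsilon$.

*Setting I.* The set $\mathcal C_{\ell_0}$ consists of the candidates that satisfy, at every real $\omega$,
$$\big||W|^2-\operatorname{tr}\hat S_0\big|\le2\varepsilon,\qquad|\hat S_0\times W|^2\le\varepsilon^2(|W|^2+\varepsilon).\tag{1}$$

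*Setting II.* For $\ell=\ell_0,2\ell_0,\dots,\ell_*/2$, choose any $U\in\mathcal C_\ell$ and then compute a fresh $\hat S$. The set $\mathcal C_{2\ell}$ consists of the $W\in\mathcal C_\ell$ with
$$\Big|\int_I\chi\,\frac{(\hat SU)\times W}{p}\,d\omega\Big|\le\Lambda\sqrt{\frac{|I|}{N}}\tag{2}$$
for all dyadic arcs $I$ of length $2\ell$ and both $\chi\in\{1,e^{-i(2L-2)\omega}\}$.

Finally, choose $W\in\mathcal C_{\ell_*}$. On each dyadic arc $I\subset[0,\pi]$ of length $\ell_*$, set $G=Wv_I$, where $v_I$ is a top unit eigenvector of $\int_IW^*W$. Extend by $G(-\omega)=\overline{G(\omega)}$.

Let $X=\sum_jw_jw_j^*$, where $w_j\in\mathbb C^{2L}$ lists the coefficients of column $j$ of $W$. The constraints (1) and the square of (2) are linear in $X\succeq0$. Nonnegativity of a trigonometric polynomial is a semidefinite constraint. Thus this stage consists of $O(\log L)$ semidefinite feasibility problems.

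### 3.2. Channel shortening

Let $F$ be the Fejér mean of order $\lceil\Lambda L\rceil$ of $G^*/(p+\Lambda^{-1})$. Filter $y$ by $F$ to obtain a real scalar sequence $z$. Put $M=\lceil\Lambda m\rceil$ and $x_n=(z_{n+j})_{|j|\le M}$.

### 3.3. Fourth-order stage

On a block with sample covariance $\hat\Sigma=\operatorname{avg}x_nx_n^T$, define, for symmetric $Q$,
$$\hat{\mathcal K}(Q)=\tfrac12\hat\Sigma\operatorname{tr}(\hat\Sigma Q)+\hat\Sigma Q\hat\Sigma-\tfrac12\operatorname{avg}\,(x_n^TQx_n)\,x_nx_n^T.$$
This operator is self-adjoint for the trace inner product. Take independent copies $\hat{\mathcal K}_1,\dots,\hat{\mathcal K}_{k_*}$, where $k_*=\lceil3/\gamma\rceil+2$.

*Semi-blind mode.* Let $u_0$ be the average of $s_nx_n$ over the training. Iterate $u_k=\hat{\mathcal K}_k(u_{k-1}u_{k-1}^T)u_{k-1}$, and return $u=u_{k_*}$.

*Blind mode.* Let $Q_0=Z/(3\sqrt{\log L})$, where $Z$ is standard Gaussian in the space of symmetric matrices. Iterate $Q_k=\hat{\mathcal K}_k(Q_{k-1})$, and take a top unit eigenvector of $Q_{k_*}$. Repeat with $L^5$ independent choices of $Z$. Return the eigenvector $u$ that maximizes $u^T\hat{\mathcal K}(uu^T)u$ on a fresh block.

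### 3.4. Channel estimate

Clip the frequency response of $u$ to modulus at most one, and take its Fejér mean of order $\lceil\Lambda M\rceil$. Call the result $u'$, and put $z'_n=\sum_ju'_jz_{n+j}$. On a fresh block, compute
$$\tilde h_k=\tfrac32\operatorname{avg}(y_{n+k}z'_n)\operatorname{avg}(z_n'^2)-\tfrac12\operatorname{avg}(y_{n+k}z_n'^3),\qquad|k|\le4\Lambda L.$$
Let $\hat h$ consist of the $L$ taps starting at the first $k$ with $|\tilde h_k|\ge1/(\sqrt L\log L)$. If there is training, multiply $\hat h$ by the sign of
$$\frac1T\sum_{n\text{ in training}}s_n\sum_k\hat h_k^Ty_{n+k}.\tag{3}$$
Write $\hat H$ for the frequency response of $\hat h$.

## 4. ANALYSIS OF THE PROPOSED APPROACH

All results are under the assumptions of Section 2. Probabilities include the draw of the channel.

**Theorem 4.1.** *With probability $1-o(1)$, the programs of Section 3.1 are feasible and can be solved in polynomial time, and*
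$$\|G-\varphi H\|_2\le L^{-c}$$
*for a function $\varphi$ of modulus one that is constant on each of $m\le CL^{2+0.12\gamma}/N$ equal arcs.*

**Theorem 4.2.** *The receiver runs in polynomial time and has the following guarantees.*

*(a) If $N\ge L^{4/3+\gamma}$, the blind mode uses no training and achieves*
$$\min_\pm\|\hat H\pm H\|_\infty\le L^{-c}$$
*with probability $1-o(1)$. With $T\ge1$ training symbols, it achieves $\|\hat H-H\|_\infty\le L^{-c}$ with probability at least $1-C/T-o(1)$.*

*(b) If $T\ge L^\gamma\max\{L^3/N^2,\ L/\sqrt N\}$, the semi-blind mode achieves $\|\hat H-H\|_\infty\le L^{-c}$ with probability $1-o(1)$.*

For $N\le L^{4/3}$, the first term of the maximum is the larger.

**Corollary 4.3.** *Whenever $\|\hat H-H\|_\infty\le L^{-c}$, the Wiener equalizer designed for $\hat h$ has mean square error within $O(L^{-c})$ of the Wiener equalizer for $h$. This holds for every equalizer length and delay.*

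*Proof.* The root mean square error of an equalizer $w$ at delay $d$ is $(|w*h-\delta_d|^2+\sigma^2|w|^2)^{1/2}$. Replacing $h$ by $\hat h$ changes it by at most $L^{-c}|w|$. Both minimizers satisfy $|w|\le1/\sigma$. □

Throughout the proofs, we restrict to channels with
$$\|H\|_\infty\le\log L,\quad\big\||H|^{-1}\big\|_1\le\log L,\quad\max_k|h_k|\le\frac{\log L}{\sqrt L},\quad|h_0|\ge\frac2{\sqrt L\log L},\quad|h|\ge1.\tag{4}$$
These hold with probability $1-o(1)$ by standard Gaussian estimates. The second uses $E|H(\omega)|^{-1}\le C$ and Markov's inequality.

### 4.1. Feasibility and pointwise bounds

Let $\mathcal E=\hat S-S$. For a fixed matrix function $K$, the integral $\int\operatorname{tr}(K\mathcal E)$ is a centered quadratic form in $y$, with Frobenius norm $\lesssim\|K\|_2/\sqrt N$. The map $(s,v)\mapsto y$ has norm $\lesssim1$. Hence
$$\Big|\int\operatorname{tr}(K\mathcal E)\Big|\lesssim\frac{\|K\|_2}{\sqrt N}.\tag{5}$$
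Taking Dirichlet kernels on a fine grid gives $\sup_\omega\|\mathcal E(\omega)\|\lesssim\sqrt{L/N}$. We may therefore assume $\|\mathcal E\|\le\varepsilon/2$ for every block. With $q=|H|^2+\varepsilon$, this gives $q\le p\le q+4\varepsilon$.

For a candidate $W$, define the row vectors
$$a=\frac{H^*W}{|H|^2},\qquad\nu=H\times W.$$
With $H^\perp=(-\bar H_2,\bar H_1)^T$, we have
$$W=Ha+H^\perp\nu/|H|^2.\tag{6}$$
Thus $a$ is the unknown common factor and $\nu$ is the error in the cross relation.

Let $W\in\mathcal C_{\ell_0}$. Since $|S\times W|=|H||\nu|$, the constraints (1) give
$$\big||W|^2-|H|^2\big|\le4\varepsilon,\qquad|H||\nu|\le\varepsilon(2|W|+\sqrt\varepsilon).$$
Also $|\nu|\le|H||W|$. Let $\tilde a$ be the projection of $a$ onto the ball of radius 3. It equals $a$ where $|H|^2\ge\varepsilon$. Treating this set and its complement separately, we obtain on the real line
$$|\nu|\le6\varepsilon,\qquad\big||\tilde a|-1\big|\le\frac{C\varepsilon}{|H|^2},\qquad|W-H\tilde a|\le C\sqrt\varepsilon.\tag{7}$$

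The true channel satisfies (1), because $S\times H=0$. For $W=H$, the integrand in (2) is $\chi(\mathcal EU)\times H/p$. Here $U$ and $p$ are independent of $\mathcal E$, and $|U||H|/p\le C$. Applying (5) to each column of $U$ bounds the integral by $\lesssim\sqrt{|I|/N}$.

So $H$ satisfies all constraints with inverse-polynomial slack. Each feasible set of matrices $X$ is bounded and contains a ball of inverse-polynomial radius centered at $hh^T+L^{-C}I$. The ellipsoid method therefore finds a feasible point in polynomial time.

### 4.2. The random channel off the real line

Put $H^+=H$ and $H^-=e^{-i(L-1)\zeta}H$. These are bounded in the upper and lower half-planes, respectively. Define
$$\Omega^\pm=\frac{|H^\pm\times(H^\pm)'|}{|H^\pm|^4}.$$
For a dyadic arc $J$ with $\ell_0<|J|\le D$, let $B_J^\pm=\{x\pm iy:x\in J,\ |J|/2\le y\le|J|\}$. For $|J|=\ell_0$, use $0\le y\le\ell_0$ instead. Set
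$$\mu_J^\pm=\frac1{L|J|^2}\int_{B_J^\pm}\Omega^\pm\log\frac{e|J|}y\,dA.$$
Call an arc of length $\ell_*$ *good* if its neighborhood $\mathcal N$ of radius $D\log^3L$ satisfies the following conditions, for both signs.

- **(G1)** $|H^\pm(x\pm iy)|\ge L^{-4}$ for $x\in\mathcal N$ and $0\le y\le D$.
- **(G2)** $\int_{\mathcal N}|H|^{-4}\le\Lambda D$.
- **(G3)** $\sum_{J\subset\mathcal N,\,|J|=t}(\mu_J^\pm)^2\le\Lambda D/t$ for every dyadic $t\in[\ell_0,D]$.

**Lemma 4.4.** *With probability $1-o(1)$, all but a fraction $\Lambda^{-1/2}$ of the arcs are good.*

*Proof.* By time reversal it suffices to treat $H^+$. Consider the region $\operatorname{dist}(x,\pi\mathbb Z)\ge1/\Lambda$, $-\ell_0\le y\le2D$. There,
$$E|H_1(x+iy)|^2\asymp(1+L|y|)^{-1},\qquad|EH_1(x+iy)^2|\le C\Lambda/L.$$
The second quantity is negligible relative to the first, because $D\le\Lambda^{-8}$. Thus $\sqrt{1+L|y|}\,H(x+iy)$ has a bounded density in $\mathbb R^4$.

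By (4), $|H'|\le L^2$ in the region. A net of spacing $L^{-6}$ has $O(L^{12})$ points, and at each point $P(|H|\le CL^{-4})=O(L^{-14})$. So, with probability $1-o(1)$, we have $L^{-4}\le|H|\le L$ throughout the region. Restrict all expectations to this event. The density bound gives
$$E|H(x+iy)|^{-4}\le C(1+L|y|)^2\log L.$$

Next, $\Delta\log|H|^2=4|H\times H'|^2/|H|^4$. Integrating against a smooth cutoff around $B_J^+$ gives
$$\int_{B_J^+}\frac{|H\times H'|^2}{|H|^4}\,dA\le C\log L.$$
By Cauchy–Schwarz,
$$E(\mu_J^+)^2\le\frac{C\log L}{L^2|J|^4}\int_{B_J^+}E|H|^{-4}\log^2\frac{e|J|}y\,dA\le C\log^2L.$$
Hence an arc at distance at least $2/\Lambda$ from $\pi\mathbb Z$ violates (G2) or (G3) with probability $\lesssim1/\Lambda$. The other arcs form a fraction $O(1/\Lambda)$. Markov's inequality finishes the proof. □

### 4.3. Small residual averages force a slowly varying factor

Let $\operatorname{osc}_Jb$ be the average of $|b(\omega)-b(\omega')|$ over $\omega,\omega'\in J$. For a dyadic arc $I$, put
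$$V_t(b;I)=\Big(\sum_{J\subset I,\ |J|=t}(\operatorname{osc}_Jb)^2\Big)^{1/2},$$
where the sum is over dyadic arcs. The bound that we will propagate across scales is
$$\Big|\int_J\chi\nu\Big|\le30\Lambda\sqrt{|J|/N}\quad\text{for both choices of }\chi.\tag{8}$$

**Lemma 4.5.** *Let $W\in\mathcal C_{\ell_0}$, let $\ell\in[\ell_0,\ell_*]$ be dyadic, and let $I$ be a dyadic arc with $|I|\le2\ell$. Suppose that the neighborhood of $I$ of radius $20D\log L$ lies in the set $\mathcal N$ of a good arc. Suppose also that (8) holds for all dyadic $J$ in this neighborhood with $\ell_0\le|J|\le\ell$. Then*
$$V_t(a;I)\lesssim\Lambda^{-2}\qquad(\ell_0\le t\le|I|).$$

*Proof. Step 1: extending the residual.* Put $\nu^+=\nu$ and $\nu^-=e^{-i(2L-2)\zeta}\nu$. We claim that, for $J$ within distance $D$ of $I$,
$$|\nu^\pm|\lesssim\frac{\Lambda}{\sqrt{N\min(|J|,\ell)}}\quad\text{on }B_J^\pm.\tag{9}$$
We treat the upper half-plane, as the lower one is symmetric. For $|J|=\ell_0$, use (7) and the maximum principle. Otherwise let $\zeta=x+iy\in B_J^+$ and $k=\lceil\log_2L\rceil$. Cauchy's formula gives $\nu(\zeta)=\int_{\mathbb R}K\nu$, where
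$$K(\omega)=\frac1{2\pi i(\omega-\zeta)}\Big(\frac{i(k+1)y}{\omega-x+iky}\Big)^k.$$
On the real line, $|K|\le C/y$ and $|K'|\le C/y^2$. The range $|\omega-x|>4ky$ contributes at most $C2^{-k}\varepsilon$.

Cut the remaining range into $O(ky/\lambda)$ intervals of length at most $\lambda=\min(y,\ell)$. On any subinterval of these, $|\int\nu|\le C\Lambda\sqrt{\lambda/N}$. This follows by dyadic decomposition from (8), using (7) for pieces shorter than $\ell_0$. Integration by parts bounds the contribution of each interval by $C\Lambda\sqrt{\lambda/N}/y$. Summing proves (9).

*Step 2: the $\bar\partial$ identity.* The definition of $a$ makes sense for complex $\zeta$. Since $H$ and $W$ are holomorphic,
$$\bar\partial a=\frac{(H')^*(W-Ha)}{|H|^2}.$$
By (6), $|\bar\partial a|=\Omega^\pm|\nu^\pm|$.

Let $\mathcal D$ be the square of half-side $D$ centered at the midpoint of $I$. By (G1), $a$ is smooth on $\mathcal D$. The Cauchy–Pompeiu formula gives $a=a_1+a_2$, where
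$$a_1(\omega)=\frac1\pi\int_{\mathcal D}\frac{\bar\partial a(\zeta)}{\omega-\zeta}\,dA,\qquad a_2(\omega)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{a(\zeta)}{\zeta-\omega}\,d\zeta.$$

*Step 3: the area integral.* Let $\beta_{J'}$ be the integral of $|\bar\partial a|\log(e|J'|/y)$ over $(B_{J'}^+\cup B_{J'}^-)\cap\mathcal D$. By (9), (G3) and $L\sqrt{D/N}\le\Lambda^{-4}$,
$$\Big(\sum_{|J'|=t'}\beta_{J'}^2\Big)^{1/2}\lesssim\frac{Lt'^2\Lambda}{\sqrt{N\min(t',\ell)}}\sqrt{\frac{\Lambda D}{t'}}\le\frac{\Lambda^{-5/2}\,t'^{3/2}}{\sqrt{\min(t',\ell)}}.\tag{10}$$

Let $|J|=t$, and average $|(\omega-\zeta)^{-1}-(\omega'-\zeta)^{-1}|$ over $\omega,\omega'\in J$. The result is at most $t/\operatorname{dist}(\zeta,J)^2$. When $\operatorname{dist}(\zeta,J)\le t$, it is also at most $Ct^{-1}\log(et/|\operatorname{Im}\zeta|)$. Therefore
$$\operatorname{osc}_Ja_1\lesssim\sum_{J'}\frac{t\,\beta_{J'}}{(t+|J'|+\operatorname{dist}(J,J'))^2}.$$
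For fixed $|J'|=t'$, this matrix has row sums at most $Ct/(t'\max(t,t'))$ and column sums at most $C/\max(t,t')$. Its operator norm is thus at most $C\sqrt{t/t'}/\max(t,t')$. With (10) and $t\le2\ell$, we get
$$V_t(a_1;I)\lesssim\Lambda^{-5/2}\sum_{t'}\frac{t'\sqrt t}{\max(t,t')\sqrt{\min(t',\ell)}}\lesssim\Lambda^{-5/2},$$
since there are $O(\log L)$ terms and each is bounded.

*Step 4: the boundary integral.* Let $A$ be the interval of length $D/\Lambda$ concentric with $I$. By (10) and Cauchy–Schwarz over the $O(D/t')$ arcs of each length $t'$,
$$\operatorname{avg}_A|a_1|\lesssim\sum_{J'}\frac{\beta_{J'}}{|A|+|J'|}\lesssim\Lambda^{-5/2}\sqrt{D/\ell}.$$
On the real line $|a|\le1+2/|H|$, so (G2) gives $\operatorname{avg}_A|a|\le C\Lambda^{1/2}$.

By (G1) and the maximum principle for $W$ and $e^{-i(L-1)\zeta}W$, we have $|a|\le L^5$ on $\mathcal D$. So $a_2$ is holomorphic and $O(L^5)$ on the concentric disc of radius $D/2$. Its Taylor polynomial of some bounded degree, depending on $\gamma$, approximates $a_2$ on $A$ within $1/L$, and $a_2'$ within $1/(L|A|)$. All norms on polynomials of bounded degree are equivalent, so
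$$\sup_A|a_2'|\le\frac C{|A|}\big(1+\operatorname{avg}_A|a_2|\big)\lesssim\frac\Lambda D\Big(\Lambda^{1/2}+\Lambda^{-5/2}\sqrt{D/\ell}\Big).$$
Since $\ell/D\le\Lambda^{-4}$, we conclude that $V_t(a_2;I)\le2\ell\sup_A|a_2'|\lesssim\Lambda^{-5/2}$. □

### 4.4. Proof of Theorem 4.1

We first record a summation inequality. Write $b_J$ for the average of $b$ on $J$. Suppose that $|\psi|\le B/\sqrt{\ell_0}$ on $I$, and that $|\int_J\psi|\le B\sqrt{|J|}$ for all dyadic $J\subsetneq I$ with $|J|\ge\ell_0$. Then
$$\Big|\int_I(b-b_I)\otimes\psi\Big|\le CB\sqrt{|I|}\sum_{\ell_0\le t\le|I|}V_t(b;I).\tag{11}$$
To see this, telescope $b-b_I$ through its dyadic averages. An arc $J$ of length $t$ with parent $\hat J$ contributes at most $2B\sqrt t\operatorname{osc}_{\hat J}b$. The remainder on an arc $J$ of length $\ell_0$ contributes at most $B\sqrt{\ell_0}\operatorname{osc}_Jb$. Cauchy–Schwarz at each scale gives (11).

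Fix a good arc, and let $\mathcal N_j$ be its neighborhood $\mathcal N$ shortened by $20jD\log L$ at each end. We prove the following claim by induction on $j$, for $\ell=2^j\ell_0\le\ell_*$:

*Every $W\in\mathcal C_\ell$ satisfies (8) for all dyadic $J\subset\mathcal N_j$ with $\ell_0\le|J|\le\ell$.*

The case $j=0$ follows from (7). For the inductive step, take $W\in\mathcal C_{2\ell}$ and a dyadic arc $I\subset\mathcal N_{j+1}$ of length $2\ell$. Let $U$ and $\hat S=S+\mathcal E$ be those used in (2). Write $\tilde a_U,\tilde a_W$ for the truncated factors, and keep $\nu=H\times W$.

Both $U$ and $W$ belong to $\mathcal C_\ell$, so Lemma 4.5 applies to both. Truncation is a contraction, and the truncated factors are bounded. Hence $V_t(\,\cdot\,;I)\lesssim\Lambda^{-2}$ for each of $\tilde a_U$, $\tilde a_W$ and $\tilde a_U^T\tilde a_W$.

Put $\xi=(\mathcal EH)\times H/q$. This function does not depend on the candidates. It satisfies $|\xi|\le\varepsilon$, and (5) gives $|\int_J\chi\xi|\le\Lambda\sqrt{|J|/N}$ for all dyadic $J$ with $|J|\ge\ell_0$. Pointwise,
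$$\frac{(\hat SU)\times W}p=\tilde a_U^T\nu+\tilde a_U^T\tilde a_W\,\xi+O(\varepsilon^2/q).\tag{12}$$
Indeed, where $|H|^2<\varepsilon$, every term is $O(\varepsilon)$. Elsewhere, (6) and (7) give
$$(SU)\times W=|H|^2a_U^T\nu,\qquad(\mathcal EU)\times W=a_U^Ta_W\,(\mathcal EH)\times H+O(\varepsilon^2),$$
and both $|H|^2/p$ and $q/p$ equal $1+O(\varepsilon/q)$.

By (G2) and Cauchy–Schwarz,
$$\int_I\frac{\varepsilon^2}q\le\varepsilon^2\sqrt{|I|\Lambda D}\le\Lambda^{-3/2}\sqrt{\frac{|I|}N},\qquad\operatorname{avg}_I\frac\varepsilon{|H|^2}\le\varepsilon\sqrt{\frac{\Lambda D}{\ell_0}}\le C\Lambda^{-5/2}.\tag{13}$$
The second bound, together with (7) and $\operatorname{osc}_I\tilde a_U\lesssim\Lambda^{-2}$, shows that $|(\tilde a_U)_I|\ge1/2$.

Multiply (12) by $\chi$ and integrate over $I$. Use (11), with $B=30\Lambda/\sqrt N$, to replace $\tilde a_U$ and $\tilde a_U^T\tilde a_W$ by their averages on $I$. The resulting errors are $\lesssim\Lambda^{-1}\sqrt{|I|/N}$. The constraint (2) now gives
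$$\tfrac12\Big|\int_I\chi\nu\Big|\le(1+9+o(1))\,\Lambda\sqrt{|I|/N}.$$
This proves (8) for $I$ with the same constant 30, and the induction closes.

There are $O(\log L)$ levels, so the last $\mathcal N_j$ still contains the neighborhood of the good arc required by Lemma 4.5. Apply that lemma to the final $W$ on the good arc $I$. With (4), (7) and (13), we obtain a constant unit row vector $\rho$ such that
$$\operatorname{avg}_I|W-H\rho|^2\lesssim\Lambda^{-2}.$$
In the normalized $L^2(I)$ norm, $Wv_I$ is then within $\lesssim\Lambda^{-1}$ of $H\rho v_I$. Its norm is at least that of $W\rho^*$. Consequently $(1-|\rho v_I|)(\operatorname{avg}_I|H|^2)^{1/2}\lesssim\Lambda^{-1}$, and
$$\operatorname{avg}_I|G-\varphi_IH|^2\lesssim\Lambda^{-2}$$
for some $|\varphi_I|=1$.

On all arcs, $|G|^2\le|H|^2+4\varepsilon\lesssim1$. Set $\varphi_I=1$ on the remaining arcs of $[0,\pi]$, and extend by conjugation. Lemma 4.4 gives $\|G-\varphi H\|_2^2\lesssim\Lambda^{-1/2}$. □

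### 4.5. The shortened channel and its cumulants

Condition on the success of the first stage. Let $g$ be the filter with frequency response $FH$. Then
$$x_n=\sum_tb_ts_{n+t}+\text{Gaussian noise},\qquad b_t=(g_{j-t})_{|j|\le M}.$$

**Lemma 4.6.** *The map $(s,v)\mapsto z$ has norm at most $C\sqrt\Lambda$, and $\|FH\|_\infty\le1+o_*$. Moreover,*
$$\sum_tb_tb_t^T\preceq(1+o_*)I,\qquad\sum_t(b_t^Tb_0-\delta_{t0})^2=o_*.\tag{14}$$

*Proof.* Put $f=G^*/(p+\Lambda^{-1})$. From $|G|^2\le|H|^2+4\varepsilon$, we get $|f|\le\sqrt\Lambda$ and $|fH|\le1$. Outside a set of measure $o_*$, we have $|G-\varphi H|\le\Lambda^{-1/8}$ and, by (4), $|H|\ge\Lambda^{-1/16}$. Hence $\|fH-\bar\varphi\|_2=o_*$.

The Fejér kernel has first absolute moment $\lesssim1/(\Lambda L)$, and $\|H'\|_\infty\lesssim L$. So $FH$ differs uniformly by $\lesssim\Lambda^{-1/2}$ from the Fejér mean of $fH$. This proves the first two assertions and the first part of (14).

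Since $\|\varphi(\cdot+t)-\varphi\|_2^2\le Cm|t|$, the Fourier coefficients of $\varphi$ beyond lag $j$ have energy at most $Cm/j$. It follows that $\|FH-\bar\varphi\|_2=o_*$, and that $g$ has energy $o_*$ outside $[-M,M]$. Thus $(b_t^Tb_0)_t$ is within $o_*$ in $\ell_2$ of the autocorrelation of $g$. That autocorrelation has transform $|FH|^2$, which is within $o_*$ of 1 in $L^2$. □

Define
$$\mathcal K(Q)=\sum_t(b_t^TQb_t)\,b_tb_t^T.$$
Let $\Sigma=Ex_nx_n^T$ and $\Delta=\hat\Sigma-\Sigma$. Expanding the definition of $\hat{\mathcal K}$ gives
$$\hat{\mathcal K}(Q)=\mathcal K^\circ(Q)+\tfrac12\Delta\operatorname{tr}(\Delta Q)+\Delta Q\Delta,\tag{15}$$
where $\mathcal K^\circ(Q)$ is the block average of
$$-\tfrac12(xx^T-\Sigma)(x^TQx-\operatorname{tr}\Sigma Q)+xx^TQ\Sigma+\Sigma Qxx^T-\Sigma Q\Sigma.\tag{16}$$
This is $-\frac12$ times the fourth Hermite tensor of $x$, formed with covariance $\Sigma$ and contracted with $Q$. The second Hermite tensor is $xx^T-\Sigma$.

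**Lemma 4.7.** *We have $E\mathcal K^\circ=\mathcal K$. Let $\Psi$ be a fixed tensor of order 2 or 4 indexed by lags, and let $\tau_j$ shift all its indices by $j$. On a block of length $n$, the contraction of $\Psi$ with the averaged Hermite tensor of that order has variance at most*
$$\frac{C\Lambda^4}n\sum_j\Big(1-\frac{|j|}n\Big)_+\langle\Psi,\tau_j\Psi\rangle.\tag{17}$$
*If one factor of $\Psi$ is a coordinate vector, this equals $C\Lambda^4|\Psi|^2/n$. Also, for fixed $Q$,*
$$\|\hat{\mathcal K}(Q)-\mathcal K(Q)\|\lesssim\Lambda^3\Big(\sqrt{\frac MN}+\frac LN\Big)|Q|.\tag{18}$$

*Proof.* Hermite tensors transform covariantly under linear maps. The contraction is therefore a combination of products of Hermite polynomials in the independent variables $(s,v)$. By Lemma 4.6, its coefficient tensor has norm at most $C\Lambda^2|n^{-1}\sum_{j=1}^n\tau_j\Psi|$.

At a sign $s$, the Hermite polynomials of degrees 2, 3 and 4 equal $0$, $-2s$ and $-2$. The last value gives $E\mathcal K^\circ=\mathcal K$. After this substitution, each nonconstant orthogonal monomial arises from a bounded number of index tuples. This proves (17).

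For (18), cut the block into segments of length $C\Lambda L$, so that alternate segments are independent. Let $Y$ be the centered sum of (16) over one segment. We have $\|\Sigma\|\le C\Lambda$ and $|x^T Qx-\operatorname{tr}\Sigma Q|\lesssim\Lambda|Q|$. By Parseval's identity, the norm of $\sum xx^T$ over the segment is at most
$$\sup_\omega\Big|\sum_jz_je^{ij\omega}\Big|^2\lesssim\Lambda^2L,$$
where $j$ runs over the samples involved. Thus $\|Y\|\lesssim\Lambda^3L|Q|$.

For a unit vector $w$, apply (17) to $e_i\otimes w\otimes Q$ and sum over $i$. This gives $\|EY^2\|\le C\Lambda^5ML|Q|^2$. The matrix Bernstein inequality, after truncation at the bound on $\|Y\|$, proves (18) for $\mathcal K^\circ$. The truncation changes the mean by less than any power of $1/L$.

The same argument gives $\|\Delta\|\lesssim\Lambda^2(\sqrt{M/N}+L/N)=o(1)$. Finally, (17) gives $|\operatorname{tr}\Delta Q|\lesssim\Lambda^2\sqrt{M/N}\,|Q|$. These bounds control the other terms of (15). □

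### 4.6. Proof of Theorem 4.2

We first show that both modes return $u$ with $|u|\le1+o_*$ and, for some $t_0$ and some sign,
$$\sum_t(b_t^Tu\mp\delta_{tt_0})^2=o_*.\tag{19}$$

*Blind mode.* We have $M\le C\Lambda^{13}L^2/N$ and $N\ge L^{4/3+\gamma}$. Both $M/\sqrt N$ and $L\sqrt M/N$ are therefore at most $C\Lambda^{13}L^{-3\gamma/2}$. By (18), for fixed $Q$,
$$|(\hat{\mathcal K}-\mathcal K)Q|\le L^{-\gamma}|Q|,\qquad\|(\hat{\mathcal K}-\mathcal K)Q\|\le L^{-\gamma}\|Q\|.\tag{20}$$

Let $P=b_0b_0^T/|b_0|^2$. By (14), $\mathcal K$ has norm at most $1+o_*$ for the Frobenius norm, and $|\mathcal K(P)-P|=o_*$. Each restart has $\beta:=\langle Q_0,P\rangle\in[1,2]$ with probability at least $L^{-4.6}$. So such a restart exists with probability $1-o(1)$. Fix the first one and condition on its $\beta$.

By self-adjointness,
$$d_k(t):=b_t^TQ_kb_t=\langle A_{k,t},Q_0\rangle,\qquad A_{k,t}=\hat{\mathcal K}_1\cdots\hat{\mathcal K}_k(b_tb_t^T).$$
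The operators are independent, so (20) gives $|A_{k,t}-\mathcal K^k(b_tb_t^T)|=o_*$. Hence
$$|A_{k,t}|\le1+o_*,\qquad\langle A_{k,t},P\rangle=\delta_{t0}+o_*,\qquad|A_{k,0}-P|=o_*.$$
The part of $Q_0$ orthogonal to $P$ is Gaussian and independent of $A_{k,t}$. Fewer than $L^2$ of the $b_t$ are nonzero. A union bound at $2.1\sqrt{\log L}$ standard deviations gives, for all $k\le k_*$,
$$d_k(0)=\beta+o_*,\qquad|d_k(t)|\le3/4\quad(t\ne0).$$

By (20) again,
$$\Big\|Q_{k+1}-\sum_td_k(t)b_tb_t^T\Big\|\le L^{-\gamma}\|Q_k\|.$$
Thus $\|Q_{k+1}\|\le3+L^{-\gamma}\|Q_k\|$. Since $\|Q_0\|\le L$ with probability $1-o(1)$, the error in the last step is $o_*$. Using (14),
$$Q_{k_*}\preceq(\tfrac34+o_*)I+(\beta-\tfrac34)P,\qquad\langle Q_{k_*},P\rangle\ge\beta-o_*.$$
So the top eigenvector of this restart is within $o_*$ of $\pm b_0$.

By (20), the selected vector then satisfies $\sum_t(b_t^Tu)^4\ge1-o_*$. Also $\sum_t(b_t^Tu)^2\le1+o_*$. Together these imply (19).

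*Semi-blind mode.* Write $\mathcal Fw$ for the frequency response of $w$, and define
$$\|w\|_*=\Big(\sum_t(b_t^Tw)^4\Big)^{1/4}+M^{-1/4}\|\mathcal Fw\|_4\le C|w|.$$
Suppose that $w$ is a centered polynomial vector of bounded degree with covariance at most $\Gamma$. Then
$$|w|^2\lesssim\operatorname{tr}\Gamma,\qquad\|w\|_*^2\lesssim|\Gamma|.\tag{21}$$
For the second bound, use hypercontractivity and $\sum_t(b_t^T\Gamma b_t)^2\le C|\Gamma|^2$. For its Fourier term, note that the coefficients of $E|\mathcal Fw|^2$ are the sums along the diagonals of the covariance. Their squares sum to at most $CM|\Gamma|^2$.

We prove inductively that $u_k=b_0+r_k+w_k$, with $|r_k|=o_*$ and $\|w_k\|_*=o_*$. Initially $r_0=0$, and $w_0$ is a centered quadratic vector with covariance at most $C\Lambda I/T$. By (21) and $T\ge L^{1+\gamma}/\sqrt N$,
$$\|w_0\|_*^2\lesssim\Lambda\sqrt M/T=o_*,\qquad|w_0|\le R_0:=\max\{1,\Lambda\sqrt{M/T}\}.$$
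The conditions $T\ge L^{3+\gamma}/N^2$ and $N\ge L^{1+\gamma}$ give
$$\kappa:=\Lambda^4MR_0^4/N\le C\Lambda^{47}L^{-2\gamma}\le L^{-\gamma}.$$

Suppose that the claim holds at step $k$, with $R:=\max\{1,|w_k|\}\le R_0$. By (14), the sequence $(b_t^Tu_k)_t$ is within $o_*$ of $\delta_0$ in $\ell_4$. Its cube is therefore within $o_*$ of $\delta_0$ in $\ell_2$, so
$$\big|\mathcal K(u_ku_k^T)u_k-b_0\big|=o_*.$$
By (17), the terms in (15) involving $\Delta$ contribute at most $CR|\Delta u_k|^2\lesssim\kappa$. Put these two errors into $r_{k+1}$.

Let $w_{k+1}$ be the centered contribution of $\mathcal K^\circ$, and let $\rho$ be the autocorrelation of $u_k$. By (17), the covariance of $w_{k+1}$ is dominated by the Toeplitz matrix $\Gamma$ whose entries at lag $j$ are $C\Lambda^4n^{-1}(1-|j|/n)_+\rho(j)^3$. Here $|\rho(j)|\le CR^2$ and $\sum_j\rho(j)^2=\|\mathcal Fu_k\|_4^4\le CM$. Therefore
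$$\operatorname{tr}\Gamma\lesssim\kappa R^2,\qquad|\Gamma|\lesssim\kappa.$$
By (21), $\|w_{k+1}\|_*=o_*$ and $|w_{k+1}|\le L^{-\gamma/3}R$. Since $R_0\le L$, after $k_*$ steps we have $|u-b_0|=o_*$. This proves (19).

*Recovering the taps.* By (19) and $\|FH\|_\infty\le1+o_*$, we have $\|(1-|\mathcal Fu|)_+\|_2=o_*$. Since $|u|\le1+o_*$, clipping changes $u$ by $o_*$. So does the subsequent Fejér mean, because $u$ is supported in $[-M,M]$. Hence
$$z'_n=\sum_t\alpha_ts_{n+t}+\text{Gaussian noise},\qquad\sum_t|\alpha_t^3\mp\delta_{tt_0}|=o_*.$$

The map $(s,v)\mapsto(y,z')$ has norm at most $C\sqrt\Lambda$, so the expansion (15) and the bound (17) apply to this process too. The relevant test tensors have a coordinate factor, corresponding to $z'_n$. Thus
$$\tilde h_k=\sum_t\alpha_t^3h_{k-t}+\eta_k,$$
where each fixed unit linear functional of $\eta$ is $\lesssim\Lambda^2/\sqrt N$.

By (4), $\tilde h_k=\pm h_{k-t_0}+o_*/\sqrt L$ uniformly in $k$, and the threshold rule finds $t_0$ exactly. On the selected $L$ taps, the frequency response of $\eta$ is uniformly $\lesssim\Lambda^2\sqrt{L/N}=o_*$. Restricting a filter to an interval multiplies the supremum of its frequency response by at most $C\log L$. The bias therefore also contributes $o_*$. We conclude that $\min_\pm\|\hat H\pm H\|_\infty=o_*$.

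*Recovering the sign.* In the semi-blind mode, (19) holds with $t_0=0$ and the positive sign. In the blind mode, the sign is undetermined.

In the blind mode, $\hat h$ is independent of the samples in (3), given the channel. The statistic (3) has mean $\pm|h|^2+o_*$ and variance at most $C(1+\|H\|_4^4)/T$. Since $|h|\ge1$ and $E\|H\|_4^4\le C$, Chebyshev's inequality bounds the probability of a wrong sign by $C/T+o(1)$.

In the semi-blind mode, we must check that (3) does not reverse the correct sign, although $\hat h$ now depends on the training. By the expansion of $\tilde h$, the statistic is a linear combination, with coefficients $\alpha_t^3$, of the statistics (3) for fixed truncated shifts of $h$, plus the statistic for $\eta$. Each of the former is within $\lesssim T^{-1/2}=o_*$ of its mean, and each mean is at most $|h|^2$ in modulus. The vector $T^{-1}\sum_ns_n(y_{n+k})_k$ has norm $\lesssim1+\sqrt{L/T}$ and is fixed before the last block is used. So $\eta$ contributes $\lesssim\Lambda^2\sqrt{L/N}=o_*$. The statistic therefore equals $|h|^2+o_*>0$.

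All stages have polynomial running time, and both parts of the theorem follow. □

## 5. EXAMPLE AND CONCLUSION

The table lists sufficient training lengths from Theorem 4.2. In the first three rows, the exponent of $T$ must be exceeded by an arbitrarily small fixed amount.

| Packet length $N$ | Training length $T$ |
|---|---|
| $L^{1.1}$ | $L^{0.8}$ |
| $L^{1.25}$ | $L^{0.5}$ |
| $L^{4/3}$ | $L^{1/3}$ |
| $L^{4/3+\gamma}$ | $C/\delta$, for failure probability $\delta+o(1)$ |

For random two-branch channels, the goal of compressed training can thus be met at any fixed noise level with packets of length $L^{4/3+\gamma}$. At that length even the logarithmic training of [2] is unnecessary, since only a sign remains to be learned.

The results are asymptotic, and the polynomial running time has not been optimized. The proof uses the flat delay profile and the known channel length, both of which enter the bounds off the real line. We make no claim for tapered profiles or worst-case channels. We also prove no converse, and whether a polynomial-time receiver can keep the training bounded below the exponent $4/3$ is left open.

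## 6. REFERENCES

[1] V. Zarzoso, P. Comon, and D. Slock, "Semi-blind methods for communications," in *Handbook of Blind Source Separation*, Academic Press, 2010.

[2] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization," *Proc. IEEE ICASSP*, 2016.

[3] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization: Algorithms and analysis," *IEEE Trans. Communications*, 2017.

[4] B. B. Yılmaz and A. T. Erdoğan, "Compressed training based massive MIMO," *IEEE Trans. Signal Processing*, 2019.

[5] L. Tong, G. Xu, and T. Kailath, "Blind identification and equalization based on second-order statistics: A time domain approach," *IEEE Trans. Information Theory*, 1994.

[6] E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue, "Subspace methods for the blind identification of multichannel FIR filters," *IEEE Trans. Signal Processing*, 1995.

[7] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Processing*, 1995.

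[8] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," arXiv:1610.02620.

[9] K. Lee, F. Krahmer, and J. Romberg, "Spectral methods for passive imaging: Nonasymptotic performance and robustness," *SIAM J. Imaging Sciences*, 2018.

[10] K. Lee, N. Tian, and J. Romberg, "Fast and guaranteed blind multichannel deconvolution under a bilinear system model," arXiv:1610.06469.

[11] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[12] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Annals of Statistics*, 2007.

[13] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981, ch. VIII.

[14] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, 1936.

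[15] O. Shalvi and E. Weinstein, "Super-exponential methods for blind deconvolution," *IEEE Trans. Information Theory*, 1993.

[16] A. Montanari and E. Richard, "A statistical model for tensor PCA," *Proc. NIPS*, 2014.

[17] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *Proc. IEEE FOCS*, 2016.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 2012.
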